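\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\calS}{\mathcal S}
\newcommand{\calM}{\mathcal M}
\newcommand{\calK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\title{Conditional Representativeness with Several Contexts:\\
When Label Frequencies Determine an Additive Threshold Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is representative with respect to a context if it reproduces the conditional label frequencies given that context. We ask when representativeness with respect to several groups of input variables forces an additive threshold rule (a scorecard) to agree with the true labels, so that the alarm event can be inferred from tables of label frequencies. This holds for all distributions and all scorecards if and only if two of the groups together contain all $k$ variables. The criterion is the same for independent variables. In particular, the $r$-way tables suffice exactly when $r\ge k/2$. For $r<k/2$ and independent variables, finite $p$th moments of the points suffice if and only if $p\ge 1/(2r+1)$. For $1/(2r+1)<p<1/(2r-1)$ we also find the optimal H\"older exponent for the margin-weighted error. For a fixed number of variables with $m$ levels and a known but arbitrary joint law, the criterion separates worst-case sample sizes polynomial in $m$ from exponential ones, when each table comes from its own sample. Finally, we construct two different monotone scorecards in three independent uniform variables whose one-way tables coincide.
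\end{abstract}

\section{Introduction}

Many decisions in monitoring, screening and credit scoring are made by adding up points and comparing the total with a cutoff. Each variable $Z_j$ contributes $c_j(Z_j)$ points, and an alarm is raised if $c_1(Z_1)+\dots+c_k(Z_k)>0$. Such scorecards are valued because each decision can be explained term by term. Information about the true outcome $Y$ often comes in the form of tables, such as default rates by loan amount, or by age and region. These tables may have been compiled from different samples.

\citet{Steland} calls a classifier $\hat Y$ representative with respect to a context $Z$ if $P(\hat Y=1\mid Z)=P(Y=1\mid Z)$. He shows that a rule $\one\{X>c(Z)\}$ can be made representative by adapting its threshold, provided the score $X$ has a continuous and strictly increasing distribution function given $Z$. If the alarm event has this form, the adapted rule recovers it. For a vector of contexts he suggests multivariate windows, which amounts to estimating the full joint table. With more than a few contexts, one can realistically match only tables of low order. The question is then whether a rule that matches these tables must still be the right rule.

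A classical argument, due to \citet{Chow} and used in tomography by \citet{FLRS}, says that one-way tables suffice when the points are bounded or integrable. But the resulting error bound grows with the size of the points, which the analyst does not know. It leaves open whether there is a guarantee for all scorecards, and whether tables of higher order can supply one.

We answer both questions. A family of tables determines every scorecard if and only if two of the tables together contain all variables. If this condition fails, a scorecard and its complement can have the same tables. Even with independent variables, an exactly representative scorecard can then misclassify a positive fraction of cases. For the family of all $r$-way tables we determine how heavy the tails of the points must be for this to happen: with independent variables the critical moment is $1/(2r+1)$. Thus for one-way tables the classical first moment can be lowered to $1/3$, and no further. The phenomenon also affects finite problems. For variables with $m$ levels and an arbitrary known law, the sample size needed to learn a scorecard from separate tables is polynomial in $m$ under the two-table condition, and exponential otherwise.

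The main step is to construct integer random variables whose sum is $\pm1$ with equal probabilities and is independent of each of the prescribed groups. For three variables and groups of size one, this goes back in essence to \citet{Simons}. He showed that the marginals determine the expectation of a sum of two random variables, when it exists, but not that of a sum of three. \citet{PRWW} studied the constant sums that one-dimensional marginals permit. We are not aware of an earlier construction for general overlapping groups, or of the critical moment.

Section 2 fixes the setting and discusses further related work. Section 3 contains the identification results and error bounds, and Section 4 treats sample sizes. Section 5 gives applications to adapted thresholds and fairness. The proofs are in Section 6.

\section{Preliminaries and method}

\subsection{Scorecards and their tables}

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. Let $Z=(Z_1,\dots,Z_k)$ be a vector of contexts with law $\mu$, and let $Y$ be a binary label with $\pi(z)=P(Y=1\mid Z=z)$. A \emph{scorecard} is a rule
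\[
f(z)=\one\{u(z)>0\},\qquad u(z)=c_1(z_1)+\dots+c_k(z_k),
\]
where the \emph{points} $c_j$ are arbitrary real measurable functions. For $S\subset[k]$, the \emph{table} of $Y$ on $S$ is $P(Y=1\mid Z_S)$, where $Z_S=(Z_j)_{j\in S}$.

\begin{definition}
A \emph{design} is a family $\calS$ of subsets of $[k]$ that contains all singletons and is closed under taking subsets. It is \emph{two-covering} if $A\cup B=[k]$ for some $A,B\in\calS$.
\end{definition}

Closure under subsets is no restriction, since a table determines its subtables. The design $\calS_r=\{S:|S|\le r\}$ of all $r$-way tables is two-covering if and only if $2r\ge k$.

Put $\vartheta=f-\pi$. The misclassification rate and the \emph{representativeness gap} of $f$ are
\[
\err=P(Y\ne f(Z))=E|\vartheta(Z)|,\qquad
\Delta=\max_{S\in\calS}E\big|E[\vartheta(Z)\mid Z_S]\big|.
\]
So $\Delta=0$ means that $f$ is representative with respect to $Z_S$ for every $S\in\calS$. Note that
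\begin{equation}\label{sign}
|\vartheta|\le1,\qquad \vartheta\ge0\ \text{ on }\{u>0\},\qquad \vartheta\le0\ \text{ on }\{u\le0\}.
\end{equation}
Conversely, every measurable $\vartheta$ satisfying \eqref{sign} comes from a label, namely one with $\pi=f-\vartheta$.

\begin{lemma}\label{basic}
(i) If $\Phi=\sum_{S\in\calS}\phi_S(Z_S)$ with bounded $\phi_S$, then $|E[\vartheta\Phi]|\le\Delta\sum_S\|\phi_S\|_\infty$.
(ii) If $\Delta=0$ and $\vartheta=0$ a.s.\ on $\{u\ne0\}$, then $\err=0$.
\end{lemma}

\begin{proof}
For (i), condition each summand on $Z_S$. For (ii), use $E\vartheta=0$ and $\vartheta\le0$ on $\{u=0\}$.
\end{proof}

\subsection{Estimation and decision rules}\label{sec:est}

A bound on $\err$ in terms of $\Delta$ can be read in two ways. If $f$ is the rule in use and $Y$ is the truth, it certifies accuracy from tables alone. If $f$ is the unknown alarm event and $\pi$ is a randomized classifier, it says that any classifier fitting the tables recovers the event.

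The second reading gives a method. Suppose that $\mu$ is known and that each table of $f$ has been estimated with $L_1(\mu)$ error at most $\varepsilon$, for example by sliding windows. Choose any function $\hat g$ with values in $[0,1]$ whose tables are within $\varepsilon$ of the estimates. One exists, because $f$ qualifies. All bounds below then apply with $\pi=\hat g$ and $\Delta\le2\varepsilon$. For discrete contexts, finding $\hat g$ is a linear program.

\subsection{Relation to tomography and to learning from partial records}

The case of two variables is classical. \citet{Lorentz} characterized the plane sets determined by their two marginals, and \citet{vanDalen} proved square-root stability in the discrete setting. Additive sets in higher dimensions were studied by \citet{FLRS} and \citet{Kemperman}. For the uniform law on $\{0,1\}^k$, one-way tables determine a linear threshold rule with a modulus of continuity that does not depend on $k$ \citep{OS,DDFS}. Our results show that there is no modulus valid for all product laws, already for three variables.

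Learning from records that show only some variables was introduced by \citet{BDD}, and \citet{Goldberg} studied halfspaces observed one coordinate at a time. \citet{BDJKS} proved that Boolean decision lists are learnable exactly when at least half of the variables are visible. In that result the input law is unknown. Here it is known, and on a finite space the one-way tables always identify the rule. The exponential growth of the points in our examples is related to the weight lower bounds of \citet{Beigel} for perceptrons of low order. Finally, families that are not two-covering are the $Q^2$ structures of \citet{HM}, which govern secure multiparty computation. We use no result from that theory.

\section{Identification theory}

\subsection{The two-table criterion}

\begin{theorem}\label{main}
Let $\calS$ be a design.
\begin{itemize}
\item[(i)] Suppose that $\calS$ is two-covering. Then $\Delta=0$ implies $\err=0$, for every law of $(Y,Z)$ and every scorecard. If the contexts are independent, then $\err\le2\sqrt\Delta$.
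\item[(ii)] Suppose that $\calS$ is not two-covering, and let $0<q<1$.
\begin{itemize}
\item[(a)] There are integer random variables $Z_1,\dots,Z_k$ with finite $q$th moments whose sum is uniform on $\{-1,1\}$ and independent of $Z_S$ for each $S\in\calS$. Hence the scorecards $\one\{\sum_jZ_j>0\}$ and $\one\{-\sum_jZ_j>0\}$ have the same tables, although they disagree almost surely.
\item[(b)] There are i.i.d.\ integer contexts with $P(|Z_j|>t)=O(t^{-q/k})$ and a label $Y$ for which the scorecard $\one\{\sum_jZ_j>0\}$ has $\Delta=0$ and $\err>0$.
\end{itemize}
\end{itemize}
\end{theorem}

Part (i) is the classical two-variable phenomenon, applied to two blocks of variables. Part (ii) says that no other design has this property, however many tables it contains. With nine variables, for instance, one table on four of them and one on the other five determine every scorecard, whereas all 126 four-way tables do not.

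\begin{remark}
Bounded points do not restore a uniform guarantee. In (b), truncate each summand to $[-T,T]$ and keep $Y$. The resulting scorecards converge pointwise to the original one as $T\to\infty$. So their gaps tend to zero while their error rates have a positive limit.
\end{remark}

\subsection{Nonasymptotic error bounds and the critical moment}

We now consider $r$-way tables with $2r<k$. Let $\xi_{(1)}\ge\dots\ge\xi_{(k)}$ be the ordered values of $|c_1(Z_1)|,\dots,|c_k(Z_k)|$. Since the scale of the points now matters, we use the margin-weighted error
\[
\err^*=E\big[\min\{1,|u(Z)|\}\,\one\{Y\ne f(Z)\}\big].
\]
It equals $\err$ whenever $|u|\ge1$ almost surely.

\begin{theorem}\label{moment}
Let $\calS=\calS_r$ with $r\ge1$, and suppose that $d=2r+1\le k$.
\begin{itemize}
\item[(i)] There is $C=C(k,r)$ such that, for every law of $(Y,Z)$, every scorecard and every $T\ge1$,
\begin{equation}\label{bound}
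\err^*\le C\,T\Delta+C\,E\big[(1+\min\{\xi_{(d)},T\})\,\one\{\xi_{(2)}>T\}\big].
\end{equation}
In particular, $\Delta=0$ and $E\xi_{(d)}<\infty$ imply $\err=0$.
\item[(ii)] Let $p>0$. The implication $\Delta=0\Rightarrow\err=0$ holds for all independent contexts, all labels and all scorecards with $\max_jE|c_j(Z_j)|^p<\infty$ if and only if $p\ge1/d$.
\item[(iii)] Let $1/d<p<1/(d-2)$. If the contexts are independent and $\max_jE|c_j(Z_j)|^p\le1$, then
\[
\err^*\le C(k,r,p)\,\Delta^{1-1/(dp)}.
\]
Over this class, no bound of this form holds with a larger exponent.
\end{itemize}
\end{theorem}

By (i), identification places no restriction on the $2r$ largest contributions to the total. Raising the order of the tables by one therefore frees two more contributions. For dependent contexts, Theorem~\ref{main}(ii)(a) shows that the first moment of $\xi_{(d)}$ cannot be replaced by a lower one.

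\subsection{Two monotone scorecards with the same tables}

In Theorem~\ref{main}(ii)(b) the label need not be generated by a scorecard. For one-way tables, identification fails even if both rules are monotone scorecards.

\begin{theorem}\label{two}
Let $Z_1,Z_2,Z_3$ be independent and uniform on $(0,1)$. There are nondecreasing functions $c^+,c^-:(0,1)\to\R$ with $P(|c^\pm(Z_1)|>t)=O(t^{-1/3})$ such that the scorecards $f_\pm=\one\{c^\pm(Z_1)+c^\pm(Z_2)+c^\pm(Z_3)>0\}$ satisfy
\[
P(f_+\ne f_-)>0,\qquad E[f_+\mid Z_j]=E[f_-\mid Z_j],\quad j=1,2,3.
\]
\end{theorem}

So monotone scorecards on the unit cube cannot be estimated consistently from their one-way tables. Also, for $r=1$ the moment condition at $p=1/3$ in Theorem~\ref{moment}(ii) cannot be weakened to the corresponding tail bound.

\section{Sample sizes for learning from separate tables}

Let each context take values in $[m]$, let $\mu$ be known, and let $Y=f(Z)$ for an unknown scorecard $f$. For each $S\in\calS$ we observe $n$ independent copies of $(Y,Z_S)$, and the samples for different $S$ are independent. Let $n(m,\delta)$ be the smallest $n$ such that, for every $\mu$, some estimator $\hat g:[m]^k\to[0,1]$ satisfies
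\[
E\int|\hat g-f|\,d\mu\le\delta\qquad\text{for all scorecards }f.
\]
Define $n^\otimes(m,\delta)$ in the same way, using only product laws $\mu$. For comparison, scorecards have VC dimension at most $km$. So $O(m)$ complete records $(Y,Z)$ would suffice for fixed $k$ and $\delta$.

\begin{theorem}\label{sample}
Fix $k$, a design $\calS$, and $0<\delta<1/2$.
\begin{itemize}
\item[(i)] If $\calS$ is two-covering, then $n(m,\delta)\le\lceil4^{k+2}m^{2k}\delta^{-2}\rceil$.
\item[(ii)] Otherwise there are $0<a<A<\infty$, depending only on $k$ and $\calS$, such that $e^{am}\le n(m,\delta)\le e^{Am}$ for all sufficiently large $m$.
\item[(iii)] There is an absolute constant $\delta_0>0$ such that, for $\calS=\calS_1$, $k\ge3$ and $\delta<\delta_0$, the conclusion of (ii) also holds for $n^\otimes(m,\delta)$.
\end{itemize}
\end{theorem}

The upper bounds are attained by fitting the tables as in Section~\ref{sec:est}.

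\begin{remark}
We have not optimized the polynomial in (i). We prove Theorem~\ref{two} and part (iii) only for one-way tables. For independent contexts and $2\le r<k/2$, we do not know whether two different \emph{scorecards} can have the same $r$-way tables.
\end{remark}

\section{Applications: Adapted thresholds and representative fairness}

\begin{example}[Uniqueness of the alignment threshold]
Let $X$ be a score whose conditional distribution functions $\Psi_z$ given $Z=z$ are strictly increasing on $\R$. Consider rules $\one\{X>c(Z)\}$ with an additive threshold $c(z)=\sum_jc_j(z_j)$. Suppose that two such thresholds $c$ and $c'$ are both representative with respect to all $Z_S$, $S\in\calS$. Then
\[
\vartheta(z)=\Psi_z(c(z))-\Psi_z(c'(z))
\]
satisfies \eqref{sign} with $u=c-c'$, and its gap is zero. If $\calS$ is two-covering, Theorem~\ref{main} gives $c=c'$ almost surely. By Theorem~\ref{moment}, the same holds for $\calS_r$ if the contexts are independent and each $c_j-c_j'$ has a moment of order $1/(2r+1)$.

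If $\calS$ is not two-covering, take $Z$ from Theorem~\ref{main}(ii)(a), and let $X$ be independent of $Z$ with distribution function $\Psi$. The thresholds $\sum_jZ_j$ and $-\sum_jZ_j$ differ almost surely. Yet both give the conditional alarm probability $1-\{\Psi(1)+\Psi(-1)\}/2$ in every table. Thus additive alignment thresholds are unique for all laws exactly when the design is two-covering.
\end{example}

\begin{example}[A limit on representative fairness]
Under a two-covering design, a scorecard can be representative for all groups only if it predicts perfectly. For instance, let $X$ and $Z$ be independent, as in \citet{Steland}, and let $\hat Y=\one\{X>c(Z)\}$ be representative with respect to $Z$. This rule is a scorecard in the two variables $X$ and $Z$. Theorem~\ref{main}(i) gives
\[
E\big|P(\hat Y=1\mid X)-P(Y=1\mid X)\big|\ge\tfrac14P(\hat Y\ne Y)^2.
\]
So the rule's errors must show up in the table of the score.
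\end{example}

\section{Proofs}

For $y\in\R^k$ write $|y|=\max_j|y_j|$ and $\Sigma(y)=y_1+\dots+y_k$. The letter $C$ denotes constants that may change from line to line.

\subsection{Error bounds}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Since $\calS$ is closed under subsets, we can choose $A\in\calS$ with $B=[k]\setminus A\in\calS$. Put
\begin{equation}\label{UV}
U=\sum_{j\in A}c_j(Z_j),\qquad V=-\sum_{j\in B}c_j(Z_j),
\end{equation}
so that $u=U-V$. The function $\Phi=\arctan U-\arctan V$ has the sign of $u$. If $\Delta=0$, Lemma~\ref{basic}(i) gives $E|\vartheta\Phi|=E[\vartheta\Phi]=0$. Then $\err=0$ by Lemma~\ref{basic}(ii).

Now let the contexts be independent, and let $F$ be the distribution function of $U$. Put $W=F(U-)+\zeta\{F(U)-F(U-)\}$, where $\zeta$ is uniform on $(0,1)$ and independent of $Z$. Then $W$ is uniform and independent of $V$. Moreover, $W\ge F(V)$ if $U>V$, and $W\le F(V)$ if $U\le V$. After integrating out $\zeta$, Lemma~\ref{basic}(i) gives
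\[
E\big[|\vartheta|\,|W-F(V)|\big]=E[\vartheta(W-\tfrac12)]-E[\vartheta(F(V)-\tfrac12)]\le\Delta.
\]
Since $P(|W-F(V)|\le t)\le2t$, the left side is at least $\int_0^{\err/2}(\err-2t)\,dt=\err^2/4$.
\end{proof}

The next lemma gives a bounded substitute for the total that uses only $r$ variables at a time. We write $x_{(1)}\ge\dots\ge x_{(k)}$ for the ordered absolute coordinates of $x$.

\begin{lemma}\label{test}
Let $d=2r+1\le k$ and $T\ge1$. There is a function $\Phi(x)=\sum_{|S|\le r}\phi_S(x_S)$ on $\R^k$, with $\sum_S\|\phi_S\|_\infty\le CT$, such that the following holds. If $|v|\le1$ and $v\Sigma(x)\ge0$, then
\begin{align}
v\Phi(x)&\ge-C\min\{x_{(d)},T\},\label{t1}\\
v\Phi(x)&\ge|v|\min\{1,|\Sigma(x)|\}\qquad\text{if }x_{(2)}\le T.\label{t2}
\end{align}
Here $C$ depends only on $k$ and $r$.
\end{lemma}

\begin{proof}
Let $h$ be the projection of $\R$ onto $[-MT,MT]$, where $M$ is chosen below. It is odd, nondecreasing and 1-Lipschitz. With $x(A)=\sum_{j\in A}x_j$, define
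\[
D_S(x)=\sum_{A\subset S}(-1)^{|S\setminus A|}h(x(A)),\qquad
\Phi(x)=\sum_{1\le|S|\le r}\beta_{|S|}D_S(x),\qquad
\beta_s=2\binom{2r-s}{r-s}\Big/\binom{2r}{r}.
\]
Then $\beta_1=1$, and $|\Phi(x)-\Phi(x')|\le C_1|x-x'|$ with $C_1$ depending only on $k$ and $r$. Take $M=2k+C_1+1$. The bound on the components of $\Phi$ follows from $|h|\le MT$.

We have $D_S(x)=0$ if $x_j=0$ for some $j\in S$. M\"obius inversion gives $h(x(A))=\sum_{S\subset A}D_S(x)$. Suppose that $x$ vanishes outside a set $J$ of size $2r$. A subset of $J$ of size $s\le r$ lies in $\binom{2r-s}{r-s}$ subsets of $J$ of size $r$. Therefore
\[
\Phi(x)=\binom{2r}{r}^{-1}\sum_{A\subset J,\ |A|=r}\big\{h(x(A))+h(x(J\setminus A))\big\}.
\]
Each term in braces has the form $h(a)-h(-b)$ with $a+b=\Sigma(x)$. So $\Phi(x)=t\Sigma(x)$ for some $t\in[0,1]$.

For general $x$, set all but the $2r$ coordinates of largest modulus to zero. This moves $x$ by at most $x_{(d)}$. Hence $|\Phi(x)-t\Sigma(x)|\le(C_1+k)x_{(d)}$ for some $t\in[0,1]$. Together with $|\Phi|\le CT$, this proves \eqref{t1}.

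Now let $x_{(2)}\le T$. If $x_{(1)}\le(M-k)T$, then $h$ is the identity at all the sums $x(A)$. So $D_S=0$ for $|S|\ge2$, and $\Phi(x)=\Sigma(x)$. Otherwise, let $x_j$ be the coordinate of largest modulus. Setting the others to zero shows that $|\Phi(x)-h(x_j)|\le C_1T$ and $|\Sigma(x)-x_j|\le kT$. Since $|h(x_j)|\ge(M-k)T$, both $\Phi(x)$ and $\Sigma(x)$ have the sign of $x_j$, and $|\Phi(x)|\ge1$. This proves \eqref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{moment}, positive assertions]
Apply Lemma~\ref{test} with $x_j=c_j(Z_j)$ and $v=\vartheta(Z)$. By Lemma~\ref{basic}(i),
\[
E\big[|\vartheta|\min\{1,|u|\}\one\{\xi_{(2)}\le T\}\big]
\le CT\Delta+CE\big[\min\{\xi_{(d)},T\}\one\{\xi_{(2)}>T\}\big].
\]
Since $\err^*=E[|\vartheta|\min\{1,|u|\}]$, adding $P(\xi_{(2)}>T)$ gives \eqref{bound}. If $\Delta=0$ and $E\xi_{(d)}<\infty$, let $T\to\infty$. Dominated convergence gives $\err^*=0$, and Lemma~\ref{basic}(ii) gives $\err=0$.

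For independent contexts with moments of order $1/d$,
\[
E\xi_{(d)}\le\sum_{|J|=d}\ \prod_{j\in J}E|c_j(Z_j)|^{1/d}<\infty.
\]
This proves sufficiency in (ii).

For (iii), let $0<t\le T$. If $\xi_{(2)}>T$ and $\xi_{(d)}>t$, then two of the absolute points exceed $T$ and $d-2$ others exceed $t$. By independence and Markov's inequality, this has probability at most $CT^{-2p}t^{-(d-2)p}$. Since $(d-2)p<1$, the integral of this bound over $(0,T)$ is at most $CT^{1-dp}$. Also $P(\xi_{(2)}>T)\le CT^{-2p}\le CT^{1-dp}$. Thus
\[
\err^*\le C(T\Delta+T^{1-dp}).
\]
Take $T=\Delta^{-1/(dp)}\ge1$ if $\Delta>0$, and let $T\to\infty$ otherwise.
\end{proof}

\subsection{Measures with equal marginals and opposite sums}

Throughout this subsection $\calS$ is not two-covering and $0<q<1$. Let $\calM$ be the space of signed measures $\theta$ on $\Z^k$ with
\[
\|\theta\|=\sum_y|\theta(y)|(1+|y|)^q<\infty.
\]
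It is a Banach algebra under convolution. We write $|\theta|$ for the variation measure, $\delta_y$ for the point mass at $y$, and $e_1$ for the first unit vector. Put $H_s=\{y\in\Z^k:\Sigma(y)=s\}$.

We identify $\theta$ with its generating function $\sum_y\theta(y)x_1^{y_1}\cdots x_k^{y_k}$ on the torus $|x_1|=\dots=|x_k|=1$. Its $S$-marginal $\theta_S$ is obtained by setting $x_l=1$ for $l\notin S$, and $\|\theta_S\|\le\|\theta\|$. Write $\theta\sim\theta'$ if $\theta_S=\theta'_S$ for all $S\in\calS$. Since $\emptyset\in\calS$, equivalent measures have the same total mass. The relation is preserved by linear combinations, by limits in $\calM$, and by convolution with a fixed measure. It is also preserved by taking images under a map that acts on each coordinate separately.

\begin{lemma}\label{plane}
There is $C_0$ such that each $\theta\in\calM$ is equivalent to a signed measure on $H_0$ of norm at most $C_0\|\theta\|$.
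\end{lemma}

\begin{proof}
\emph{Step 1: an identity in one variable.} We claim that for every $N\ge1$ there are a real polynomial $\psi$ and real numbers $b_n$ with
\begin{equation}\label{oned}
x-1=\sum_{n\ge1}b_n\,(x^n-1)^N\psi(x^n)\quad(|x|=1),\qquad\sum_{n\ge1}|b_n|n^q<\infty.
\end{equation}
For an integer $B\ge2$, let
\[
\lambda_i=\prod_{0\le l<N,\ l\ne i}\frac{B^{-1}-l}{i-l},\qquad0\le i<N.
\]
These are the Lagrange weights for evaluation at $1$ from the nodes $0,B,\dots,(N-1)B$. So $\sum_i\lambda_i(iB)^s=1$ for $0\le s<N$. It follows that $\phi(x)=x-\sum_i\lambda_ix^{iB}$ has a zero of order at least $N$ at $1$. Write $\phi(x)=(x-1)^N\psi(x)$. Since $\sum_i\lambda_i=1$,
\[
x-1=\phi(x)+\sum_{1\le i<N}\lambda_i(x^{iB}-1).
\]
For $i\ge1$, the factor with $l=0$ shows that $\lambda_i=O(1/B)$. As $q<1$, we can fix $B$ so that $\kappa=\sum_{i\ge1}|\lambda_i|(iB)^q<1$. Substitute the last identity repeatedly into its own right side. After $t$ rounds the remainder has the form $\sum_nb'_n(x^n-1)$ with $\sum_n|b'_n|n^q\le\kappa^t$. In the limit we obtain \eqref{oned}, with $\sum_n|b_n|n^q\le1/(1-\kappa)$.

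\emph{Step 2: removing one marginal.} Let $S\in\calS$ be nonempty, and suppose that $\theta_A=0$ for every proper subset $A$ of $S$. We have $S\ne[k]$. Fix $l_0\notin S$ and use Step 1 with $N=k-|S|$. For $a\in\Z^S$ define
\[
G_a(x)=\prod_{j\in S}\Big\{\psi\big((x_j/x_{l_0})^{a_j}\big)\prod_{l\notin S}\big((x_j/x_l)^{a_j}-1\big)\Big\}.
\]
This Laurent polynomial is homogeneous of degree zero, so it represents a measure on $H_0$. Its total variation is at most $C$, and its support lies in $\{|y|\le C|a|\}$. Hence $\|G_a\|\le C(1+|a|)^q$. Its $S$-marginal is
\[
\prod_{j\in S}(x_j^{a_j}-1)^N\psi(x_j^{a_j}).
\]

Let $S'\in\calS$ with $S\not\subset S'$. Choose $j\in S\setminus S'$. Because $\calS$ is not two-covering, we can also choose $l\notin S\cup S'$. In the $S'$-marginal we have $x_j=x_l=1$, so the factor indexed by $(j,l)$ vanishes. Thus $(G_a)_{S'}=0$.

Now put
\[
\rho=\sum_{a\in\Z^S}\theta_S(a)\sum_{n\in\{1,2,\dots\}^S}\Big(\prod_{j\in S}b_{n_j}\Big)\,G_{(a_jn_j)_{j\in S}}.
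\]
We have $(1+\max_j|a_jn_j|)^q\le(1+|a|)^q\prod_jn_j^q$. So the series converges in $\calM$, and $\|\rho\|\le C\|\theta\|$. The measure $\rho$ lives on $H_0$, and $\rho_{S'}=0$ for all $S'\in\calS$ that do not contain $S$. By \eqref{oned},
\[
\rho_S=\sum_a\theta_S(a)\prod_{j\in S}(x_j^{a_j}-1)=\sum_{A\subset S}(-1)^{|S\setminus A|}\theta_A=\theta_S.
\]

\emph{Step 3: removing all marginals.} Subtract $\theta(\Z^k)\delta_0$ from $\theta$. Then go through the nonempty members of $\calS$ in order of nondecreasing size. For each $S$, apply Step 2 to the current remainder and subtract $\rho$. This removes the $S$-marginal. The earlier marginals remain zero, since no earlier set contains $S$. After finitely many steps the remainder is equivalent to zero. The sum of the subtracted measures has the required properties.
\end{proof}

Lemma~\ref{plane} produces signed measures. Positivity is obtained by smoothing.

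\begin{lemma}\label{positive}
There are probability measures $\nu_+,\nu_-\in\calM$, supported on $H_1$ and $H_{-1}$ respectively, with $\nu_+\sim\nu_-$.
\end{lemma}

\begin{proof}
By Lemma~\ref{plane}, there is $\sigma\in\calM$ on $H_0$ with $\sigma\sim\delta_{-2e_1}$. It has total mass one. Identify $H_0$ with $\Z^{k-1}$ through the first $k-1$ coordinates, and let $\chi$ be uniform on $\{-R,\dots,R\}^{k-1}$. For $y$ in this box,
\[
(\chi*\chi)(y)=\prod_{j<k}\frac{2R+1-|y_j|}{(2R+1)^2}.
\]
Therefore $\chi*\chi\ge\gamma\chi$ with $\gamma=2^{1-k}$. Put
\[
\tau=\chi*(\sigma-\delta_0)=\sum_y\sigma(y)(\chi*\delta_y-\chi).
\]
For fixed $y\in H_0$, the total variation of $\chi*\delta_y-\chi$ tends to zero as $R\to\infty$. By dominated convergence, we can fix $R$ so that $\omega=|\tau|/\gamma$ has mass at most $1/2$.

Let $G=\sum_{n\ge0}\omega^{*n}$. The weight $(1+|y|)^q$ is subadditive, so $\|\omega^{*n}\|\le n2^{1-n}\|\omega\|$ for $n\ge1$. Thus $G\in\calM$, and $\omega*G\le G$. The measure $\nu=\chi*\chi*G$ is nonnegative, nonzero and supported on $H_0$. Moreover,
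\[
|\nu*\sigma-\nu|=|\chi*\tau*G|\le\gamma\,\chi*\omega*G\le\gamma\,\chi*G\le\nu.
\]
Hence $\nu*\sigma\ge0$. The measures $\delta_{e_1}*\nu*\sigma$ and $\delta_{-e_1}*\nu$ are nonnegative and live on $H_1$ and $H_{-1}$. They are equivalent because $\sigma\sim\delta_{-2e_1}$. Divide both by their common mass.
\end{proof}

For independent contexts and for the sample size bound, we need such measures on a sparse set. For an integer $b\ge1$, let
\[
\F_b=\{\pm n2^i:\ n,i\in\Z,\ 0\le n<2^b,\ i\ge0\}
\]
be the integers with at most $b$ significant binary digits. At most $2^{b+1}$ of them have modulus in any one interval $[2^i,2^{i+1})$.

\begin{lemma}\label{sparse}
For some $b$ there are probability measures $\nu_+,\nu_-\in\calM$ on $\F_b^k$, supported on $\{\Sigma>0\}$ and $\{\Sigma<0\}$ respectively, with $\nu_+\sim\nu_-$.
\end{lemma}

\begin{proof}
Call $\theta$ \emph{oriented} if $\theta(y)\Sigma(y)>0$ whenever $\theta(y)\ne0$. We construct a nonzero oriented measure equivalent to zero, on whose support the sign of $\Sigma$ survives rounding.

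\emph{Step 1: replacing a point mass.} Apply Lemma~\ref{plane} to $\delta_{-e_1}$ and translate by $e_1$. This gives $\sigma\in\calM$ on $H_1$ with $\sigma\sim\delta_0$. Let $\nu'_\pm$ be the measures of Lemma~\ref{positive}, and let $a$ be an atom of $\nu'_+$. The measure
\[
\omega=\nu'_+(a)^{-1}\,|\sigma|*\delta_{-a}*(\nu'_+-\nu'_-)
\]
is equivalent to zero and lives on $H_1\cup H_{-1}$. It is at least $|\sigma|$ on $H_1$ and nonpositive on $H_{-1}$. So $\omega\pm\sigma$ is oriented and equivalent to $\pm\delta_0$. Splitting off the tails of these two measures, we find $L$ such that
\begin{equation}\label{gadget}
\pm\delta_0\sim\alpha_\pm+\rho_\pm,\qquad\|\rho_\pm\|\le\frac1{2C_0},
\end{equation}
where $\alpha_\pm$ are oriented and supported on $(H_1\cup H_{-1})\cap\{|y|\le L\}$.

\emph{Step 2: iteration.} Let $\calK$ be the set of oriented measures in $\calM$ supported on
\[
\{y:\ |y|\le(L+1)|\Sigma(y)|\}.
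\]
It is a closed convex cone. For $y\in H_0$, put $s=1+|y|$ and consider the coordinatewise map $z\mapsto y+sz$. Since $1+|y+sz|\le s(1+|z|)$, this map increases norms by a factor of at most $s^q=\|\delta_y\|$. On the support of $\alpha_\pm$ we have $\Sigma(y+sz)=s\Sigma(z)\in\{-s,s\}$ and $|y+sz|\le s(L+1)$. So the images of $\alpha_\pm$ belong to $\calK$.

Given $\theta\in\calM$, first replace it by an equivalent measure on $H_0$, using Lemma~\ref{plane}. Then replace each signed atom of that measure by the corresponding multiple of the image of \eqref{gadget}. We obtain
\[
\theta\sim\alpha+\rho,\qquad\alpha\in\calK,\qquad\|\alpha\|\le C\|\theta\|,\qquad\|\rho\|\le\tfrac12\|\theta\|.
\]
Repeat this with $\rho$ in place of $\theta$. The resulting elements of $\calK$ form an absolutely convergent series, and the remainders tend to zero. Hence every element of $\calM$ is equivalent to an element of $\calK$.

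In particular, $-\delta_{e_1}\sim\alpha$ for some $\alpha\in\calK$. Then $\theta=\delta_{e_1}+\alpha$ lies in $\calK$, is equivalent to zero, and has $\theta(e_1)\ge1$. Its positive and negative parts are equivalent and have the same positive mass.

\emph{Step 3: rounding.} Round every coordinate towards zero to $b$ significant binary digits. On the support of $\theta$, this changes $\Sigma(y)$ by at most
\[
k2^{1-b}|y|\le k2^{1-b}(L+1)|\Sigma(y)|.
\]
For large $b$ the sign of $\Sigma$ is therefore unchanged. Rounding acts coordinatewise and does not increase norms. The normalized images of the positive and negative parts of $\theta$ are the required measures.
\end{proof}

\subsection{Non-identification and sharpness}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
For (a), take $\mu=(\nu_++\nu_-)/2$ with the measures of Lemma~\ref{positive}. The conditional law of $Z_S$ is the same for both values of the sum, which gives the asserted independence.

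For (b), take the measures of Lemma~\ref{sparse} and put $\theta=\nu_+-\nu_-$. Then
\begin{equation}\label{dom}
|\theta(y)|\le\|\theta\|(1+|y|)^{-q}\le\|\theta\|\prod_{j=1}^k(1+|y_j|)^{-q/k}.
\end{equation}
Since $\F_b$ has boundedly many points on each dyadic scale, there is $\kappa>0$ such that $\mu_1(a)=\kappa(1+|a|)^{-q/k}$ is a probability law on $\F_b$. Its tails are $O(t^{-q/k})$. Let $\mu=\mu_1^{\otimes k}$ and
\begin{equation}\label{vt}
\vartheta(y)=\frac{\kappa^k\,\theta(y)}{\|\theta\|\,\mu(y)}.
\end{equation}
By \eqref{dom}, this function satisfies \eqref{sign} with $u=\Sigma$, so it comes from a label. We have $\Delta=0$ because $\theta\sim0$, and $\err=2\kappa^k/\|\theta\|>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{moment}, negative assertions]
Adding constant contexts with zero points changes neither the errors nor the gap. So we may assume $k=d$. The design $\calS_r$ is then not two-covering. If $p<1/d$, apply Theorem~\ref{main}(ii)(b) with $dp<q<1$. This proves necessity in (ii).

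For (iii), fix $q\in(0,1)$, take $\theta$ as in \eqref{dom}, and let $\theta^T$ be its restriction to $\{|y|\le T\}$. For large $T$, the total variation of $\theta^T$ is at least one. Since $\theta\sim0$, each marginal $\theta^T_S$ with $S\in\calS_r$ has total variation at most $\|\theta\|T^{-q}$.

Put $\kappa=\kappa_0T^{q/d-p}$. Define $\mu_1(a)=\kappa(1+|a|)^{-q/d}$ for $a\in\F_b$ with $0<|a|\le T$. Since $p>q/d$,
\[
\sum_{a\ne0}\mu_1(a)|a|^p\le C\kappa T^{p-q/d}=C\kappa_0.
\]
Choose $\kappa_0\le1/2$, independent of $T$, so that this is at most $1/2$. Put the remaining mass at zero, so that $\mu_1(0)\ge1/2\ge\kappa$. Then $\mu=\mu_1^{\otimes d}$ satisfies the moment condition for the scorecard $\one\{\Sigma>0\}$.

Define $\vartheta$ by \eqref{vt}, with $\theta^T$ in the numerator. Again \eqref{sign} holds. Since $|\Sigma|\ge1$ on the support of $\theta$,
\[
\err^*=\err\ge\kappa_0^d\,T^{q-dp}/\|\theta\|,\qquad\Delta\le\kappa_0^d\,T^{-dp}.
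\]
Letting $T\to\infty$ shows that a bound $\err^*\le C\Delta^\beta$ requires $\beta\le1-q/(dp)$. Finally let $q\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
We first use a countable alphabet. Its letters are $o$ and the pairs $(t,i)$ with $t\in\{1,2,3,4\}$ and $i\ge0$. Give $(t,i)$ the probability $p_i=\kappa2^{-i/3}$ and give $o$ the probability $p_1$, where $\kappa$ normalizes the total to one. Let the three contexts be independent with this law.

Choose real numbers $\omega_1,\omega_2,\omega_3$ that are linearly independent over $\mathbb Q$. Put $\omega_4=\omega_1+\omega_2-\omega_3$ and $\omega_0=-\omega_1-\omega_2$. With $\epsilon_1=\epsilon_2=1$ and $\epsilon_3=\epsilon_4=-1$, define
\[
s(o)=\omega_0,\quad s(t,i)=(-2)^i\omega_t,\qquad
w(o)=0,\quad w(t,i)=\epsilon_t(-1)^i(2^{i+1}-1).
\]
The points will be $c^\pm=s\pm\eta w$ for a small $\eta>0$. Note that $|w|\le C|s|$. The tail bound follows from $|c^\pm(t,i)|\le C2^i$.

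\emph{Step 1: ties.} We claim that, up to order, the triples with $s$-sum zero are
\begin{equation}\label{ties}
\{o,(1,0),(2,0)\},\qquad\{o,(3,0),(4,0)\},\qquad\{(t,i),(t,i),(t,i+1)\}.
\end{equation}
Using $\omega_0=-\omega_1-\omega_2$, write an $s$-sum as $\sum_{t=1}^4n_t\omega_t$ with integers $n_t$. It vanishes exactly when $n_1=n_2=-n_3=-n_4$.

If $o$ does not occur, some $n_t$ is zero, so all are. Two powers of $-2$ never add up to zero, so the three letters have the same $t$. By parity, the smallest exponent occurs exactly twice. The third exponent is then larger by one.

Suppose that $o$ occurs. If the other two letters have $t=3$ and $t=4$, then $n_1=-1$ and both exponents are zero. Otherwise $n_3=0$ or $n_4=0$, so all $n_t$ vanish. This forces the other letters to be $(1,0)$ and $(2,0)$. The claim follows.

\emph{Step 2: all other triples have a relative margin.} Ratios of $s$-values lie in
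\[
\{(-2)^i\omega_t/\omega_{t'}:\ i\in\Z,\ 0\le t,t'\le4\}.
\]
This set has no finite accumulation point except $0$. It does not contain $-1$, because $\omega_t/\omega_{t'}$ is irrational for $t\ne t'$. Divide an $s$-sum by its term of largest modulus. The result is $1+x+y$, where $x$ and $y$ are such ratios and $|y|\le|x|\le1$. There is a fixed $\gamma>0$ with $|1+x|\ge2\gamma$. If $|y|\le\gamma$, then $|1+x+y|\ge\gamma$. Only finitely many pairs $(x,y)$ have $|y|>\gamma$. So the nonzero values of $1+x+y$ are bounded away from zero.

For small $\eta$ it follows that $f_+=f_-$ outside \eqref{ties}. On the triples in \eqref{ties}, $f_+-f_-$ is the sign of the $w$-sum. These sums are $2$, $-2$ and $-\epsilon_t(-1)^i$, respectively. In particular $P(f_+\ne f_-)\ge p_1p_0^2>0$.

\emph{Step 3: the tables.} Counting the ordered completions of each letter gives
\begin{align*}
E[f_+-f_-\mid Z_1=o]&=2p_0^2-2p_0^2=0,\\
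E[f_+-f_-\mid Z_1=(t,0)]&=\epsilon_t(2p_1p_0-2p_0p_1)=0,\\
E[f_+-f_-\mid Z_1=(t,i)]&=\epsilon_t(-1)^i(p_{i-1}^2-2p_ip_{i+1})=0,\qquad i\ge1.
\end{align*}
By symmetry the same holds for $Z_2$ and $Z_3$.

Finally, ratios of the $s$-values of distinct letters are bounded away from $1$. For small $\eta$, both $c^+$ and $c^-$ therefore order the letters as $s$ does. Generate each letter from a uniform variable through the quantile function of $s(Z_j)$. Both point functions then become nondecreasing on $(0,1)$, and the tables remain equal.
\end{proof}

\subsection{Sample sizes}

\begin{proof}[Proof of Theorem~\ref{sample}]
\emph{Upper bounds.} For $g:[m]^k\to[0,1]$, put $Q^g_S(z_S)=E[g(Z)\one\{Z_S=z_S\}]$. Let $\hat Q_S(z_S)$ be the observed frequency of $\{Y=1,Z_S=z_S\}$. Choose $\hat g$ to minimize $\max_{S\in\calS}\|Q^g_S-\hat Q_S\|_1$. The Cauchy--Schwarz inequality gives $E\|\hat Q_S-Q^f_S\|_1\le(m^k/n)^{1/2}$. Since $f$ is a candidate in the minimization, the gap between $f$ and $\pi=\hat g$ satisfies
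\begin{equation}\label{gap}
E\Delta\le2E\max_{S\in\calS}\|\hat Q_S-Q^f_S\|_1\le2^{k+1}(m^k/n)^{1/2}.
\end{equation}

If $\calS$ is two-covering, use \eqref{UV} with $|A|\le k/2$. Then $U$ has $N\le m^{k/2}$ possible values. Let $R(x)$ count those that are at most $x$. The function
\[
\Phi=\{R(U)-\tfrac12-\tfrac N2\}-\{R(V)-\tfrac N2\}
\]
is at least $1/2$ where $u>0$ and at most $-1/2$ elsewhere. Each term in braces has modulus at most $N/2$. Lemma~\ref{basic}(i) gives $\err\le2m^{k/2}\Delta$, and (i) follows from \eqref{gap}.

For a general design we use the standard bound on the weights of a threshold function. Consider the inequalities
\[
(2f(z)-1)\sum_jc_j(z_j)\ge1,\qquad z\in[m]^k,
\]
in the $km$ unknown points. They are feasible, as one sees by shifting the cutoff slightly and rescaling. A minimal face of the solution polyhedron is an affine space defined by linearly independent tight inequalities. Choose a nonsingular square submatrix of this system and set the remaining unknowns to zero. Each row has at most $k$ nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the resulting solution has $|c_j|\le(k+1)^{km/2}$. Lemma~\ref{basic}(i), applied to $\Phi=\sum_jc_j(Z_j)$, gives $\err\le k(k+1)^{km/2}\Delta$. With \eqref{gap}, this proves the upper bounds in (ii) and (iii).

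\emph{Lower bounds.} Suppose that two scorecards satisfy $\int|f_+-f_-|\,d\mu=D$, and that the corresponding laws of the data have total variation distance $v$. Integrating the triangle inequality against the common part of these laws shows that every estimator has risk at least $D(1-v)/2$ at one of them.

For (ii), take $\nu_\pm$ from Lemma~\ref{sparse} with $q=1/2$. There is $\gamma>0$ such that, for large $m$ and $I=\lfloor\gamma m\rfloor$, the set $\F_b\cap[-2^I,2^I]$ has at most $m$ elements. Identify it with a subset of $[m]$. Condition $\nu_\pm$ on $\{|y|\le2^I\}$, and let $\mu$ be the average of the two conditioned laws. The scorecards $f_\pm=\one\{\pm\Sigma>0\}$ have $D=1$.

Conditioning changes each of $\nu_\pm$ by at most $C2^{-I/2}$ in total variation. Since $\nu_+\sim\nu_-$, the laws of $(f_+(Z),Z_S)$ and $(f_-(Z),Z_S)$ are within $C2^{-I/2}$ for every $S\in\calS$. Hence $v\le Cn2^{-I/2}$. A risk of at most $\delta$ therefore requires $n\ge(1-2\delta)2^{I/2}/C$.

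For (iii), use the alphabet in the proof of Theorem~\ref{two}, and let any further contexts be constant. Condition each of the three contexts on the $4I+5$ letters $o$ and $(t,i)$ with $i\le I$, where $I=\lfloor(m-5)/4\rfloor$. The result is a product law within $C2^{-I/3}$ of the original one. Under the original law, $(f_+(Z),Z_j)$ and $(f_-(Z),Z_j)$ have the same distribution. So $v\le Cn2^{-I/3}$, while $D\ge p_1p_0^2$. The assertion follows with $\delta_0=p_1p_0^2/2$.
\end{proof}

\end{document}
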